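\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}[2]{\mathcal{KL}\left(#1\,\|\,#2\right)}
\newcommand{\lin}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof that Langevin MCMC Converges in KL-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Bartlett proved that Langevin MCMC reaches KL-divergence $\epsilon$
from a smooth, strongly log-concave density on $\R^d$ in $\tilde O(d/\epsilon)$
steps. We give a short proof of their theorem, with the same initialization,
stepsize and number of steps. We steer a Langevin diffusion so that it lands on
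the last iterate. Girsanov's theorem bounds the divergence by the energy spent
on steering, and completing a square bounds that energy. The proof uses no
optimal transport, no log-Sobolev inequality and no equation for the density of
the iterates. A small change to the computation also improves the dependence on
the condition number when $\epsilon$ is small.
\end{abstract}

\section{Introduction}

Consider the problem of drawing a sample from a density
$$\p^*(x)\propto e^{-U(x)},\qquad x\in\R^d,$$
where $U$ is $m$ strongly convex and has an $L$ Lipschitz gradient. This density
is stationary for the Langevin diffusion
\begin{equation}\label{e:exact}
d\bar x_t=-\nabla U(\bar x_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
and Langevin MCMC is the Euler scheme for \eqref{e:exact}. The main theorem of
Cheng and Bartlett \cite[Section 6.1]{cb} starts the scheme from
$N(0,\frac1m I)$, with the origin at the minimizer of $U$. It states that the
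stepsize and number of steps
\begin{equation}\label{e:parameters}
h=\frac{m\epsilon}{16dL^2},\qquad
k=16\frac{L^2}{m^2}\,\frac{d}{\epsilon}\,\log\frac{dL}{m\epsilon}
\end{equation}
bring the law of the last iterate within KL-divergence $\epsilon$ of $\p^*$.

Our goal is to prove this statement as directly as possible. The usual proofs
follow the KL-divergence through time and show that it decreases. We follow the
Euclidean distance between two sample paths instead, and pass to KL-divergence
once, at the end.

\section{Related Work}

Non-asymptotic guarantees for Langevin MCMC were given in total variation by
Dalalyan \cite{dalalyan} and by Durmus and Moulines \cite{dm17}, and in
$2$-Wasserstein distance in \cite{dm19}. Cheng and Bartlett \cite{cb} obtained
the KL guarantee from the theory of gradient flows in Wasserstein space.

The simplest earlier proof that we know is due to Vempala and Wibisono
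\cite{vw}, and it remains the one presented in recent lecture notes \cite{lu}.
It differentiates the KL-divergence along a Fokker--Planck equation for the
interpolated algorithm. It then applies the log-Sobolev inequality, which strong
convexity provides through the Bakry--\'Emery theorem \cite{be}, and Talagrand's
transport inequality. Chewi et al.\ \cite{celsz} replace the last of these by an
integration by parts. Durmus, Majewski and Miasojedow \cite{dmm} use the
geodesic convexity of entropy to get a KL guarantee that is linear in $L/m$, for
an average of the laws of the iterates.

Our method is coupling by change of measure, introduced by Arnaudon, Thalmaier
and Wang \cite{atw} to compare two copies of one diffusion. The linear feedback
with an exploding gain in Lemma~\ref{l:steer}, and the weighted squared distance
used to analyze it, are adapted from Wang \cite{wang}. The use of Girsanov's
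theorem for the discretization error goes back to Dalalyan and Tsybakov
\cite{dt}.

The closest work is that of Altschuler and Chewi \cite{ac}, who prove KL
guarantees for Langevin MCMC and other schemes by a discrete-time form of this
coupling. They point out \cite[Section 1.4]{ac} that the continuous-time
coupling can be applied to an interpolated algorithm, so that idea is theirs.
They use it to verify a one-step hypothesis of a general local error theorem,
which they prove with a shifted chain rule and an optimized sequence of shifts.

\section{Our Contribution}

We show that one feedback control, applied over the whole run, proves the
theorem of \cite{cb} with its stated constants and for every $\epsilon$
(Theorem~\ref{t:main}). The central step is the three-line computation
\eqref{e:key}. It holds on every sample path, and it shows at once that the
initial condition and the old discretization errors are both forgotten at rate
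$m$. Table~\ref{tab:compare} lists what each proof relies on.

\begin{table}[h]
\caption{Ingredients of the proofs for the last iterate}
\label{tab:compare}
\centering
\small
\begin{tabular}{@{}lp{0.33\textwidth}p{0.43\textwidth}@{}}
\toprule
 & Source of the decay & Other tools\\
\midrule
\cite{cb} & geodesic convexity of KL
 & calculus in Wasserstein space, Fokker--Planck equations, regularity of
   densities\\
\cite{vw} & Bakry--\'Emery theorem
 & Fokker--Planck equation, entropy dissipation, Talagrand's inequality\\
\cite{ac} & Wasserstein contraction
 & Girsanov's theorem, shifted chain rule, local error theorem\\
this paper & monotonicity of $\nabla U$ & Girsanov's theorem\\
\bottomrule
\end{tabular}
\end{table}

The calculation in \cite{vw} is also brief once the log-Sobolev inequality and
the differentiation of the entropy are granted. Our Lemmas~\ref{l:girsanov}
and~\ref{l:steer} replace both, and no question about the smoothness or
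integrability of a density arises. On the other hand, we use convexity directly,
so we do not cover the non-convex potentials that \cite{vw} allows.

Section~\ref{s:sharper} records a sharper bound that comes from the same
control. The proof of Theorem~\ref{t:main} does not depend on it.

\section{Definitions}

Throughout, $U$ is $m$ strongly convex and $\nabla U$ is $L$ Lipschitz. As in
\cite{cb}, the minimum of $U$ is $U(0)=0$. We use the standard inequalities
\begin{gather}
\lin{\nabla U(x)-\nabla U(y),x-y}\ge m\|x-y\|^2,\label{e:monotone}\\
\tfrac m2\|y-x\|^2\le U(y)-U(x)-\lin{\nabla U(x),y-x}\le\tfrac L2\|y-x\|^2 .
\label{e:taylor}
\end{gather}
Taking $x=0$ and then $y=0$ in \eqref{e:taylor} gives
\begin{equation}\label{e:growth}
\tfrac m2\|x\|^2\le U(x)\le\tfrac L2\|x\|^2,\qquad \|\nabla U(x)\|^2\ge 2mU(x).
\end{equation}

Let $B_t$ be a standard Brownian motion in $\R^d$. The initial points of all our
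processes are jointly independent of $B$, and the filtration is the one
generated by these points and $B$. For a stepsize $h>0$, put
$\tau(t)=h\lfloor t/h\rfloor$. The \textbf{discretized diffusion} is
\begin{equation}\label{e:discrete}
x_0\sim\p_0=N(0,\tfrac1m I),\qquad
dx_t=-\nabla U(x_{\tau(t)})\,dt+\sqrt2\,dB_t .
\end{equation}
The points $x_0,x_h,x_{2h},\dots$ are the iterates of Langevin MCMC. We write
$\p_t$ for the law of $x_t$, and $F(\mu)=\KL{\mu}{\p^*}$. The
\textbf{drift error} is
$$\eta_t=\nabla U(x_t)-\nabla U(x_{\tau(t)}).$$

A \textbf{control} on $[0,T]$ is a progressively measurable process $u_t$ in
$\R^d$ with $\int_0^T\|u_t\|^2dt<\infty$ almost surely. Together with an initial
point $z_0$, it defines the \textbf{controlled diffusion}
\begin{equation}\label{e:controlled}
dz_t=\big(u_t-\nabla U(z_t)\big)\,dt+\sqrt2\,dB_t .
\end{equation}

\subsection{Background on KL-divergence and diffusions}

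We take three classical facts as known. None of them depends on the convexity of
$U$ or says anything about a rate of convergence.
\begin{enumerate}
\item KL-divergence is convex, satisfies the chain rule, and does not increase
when one measurable map is applied to both distributions (data processing).
\item If $\bar x_0\sim\p^*$ in \eqref{e:exact}, then $\bar x_t\sim\p^*$ for all
$t$.
\item Let $\gamma$ be the law of $(B_t)_{t\le T}$, let $a$ be a control, and let
$W_t=B_t+\int_0^ta_s\,ds$. Then
\begin{equation}\label{e:girsanov}
\KL{\Law(W)}{\gamma}\le\frac12\,\E\int_0^T\|a_t\|^2dt .
\end{equation}
This is Girsanov's theorem in entropy form, and it needs no Novikov condition;
see \cite[Proposition 1]{lehec}, and \cite{follmer} for the origin of this
viewpoint.
\end{enumerate}

\section{Preliminary Lemmas}

Fix a time $T>0$. The argument has three steps, each proved in
Section~\ref{s:supp}.
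\begin{enumerate}
\item A diffusion that starts near $\p^*$ and is controlled with little energy
ends near $\p^*$ (Lemma~\ref{l:girsanov}).
\item We can force $z_T=x_T$, at an energy in which the initial gap and the past
drift errors are discounted exponentially (Lemma~\ref{l:steer}).
\item The discounted drift error is of order $h$ (Lemma~\ref{l:error}).
\end{enumerate}

\begin{lemma}\label{l:girsanov}
Every controlled diffusion \eqref{e:controlled} satisfies
$$F(\Law(z_T))\le F(\Law(z_0))+\frac14\,\E\int_0^T\|u_t\|^2dt .$$
\end{lemma}

The process $x_t$ is itself a controlled diffusion, with $u_t=\eta_t$, but this
choice gives a bound that grows with $T$. Since only the endpoint matters, we
are free to reach it along a cheaper path.

\begin{lemma}\label{l:steer}
For every initial point $z_0$ there is a control such that, almost surely,
$z_T=x_T$ and
\begin{equation}\label{e:energy}
\frac14\int_0^T\|u_t\|^2dt\le\frac{m\,\|x_0-z_0\|^2}{3(e^{mT}-1)}
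+\int_0^Te^{-m(T-t)}\|\eta_t\|^2dt .
\end{equation}
\end{lemma}

\begin{lemma}\label{l:error}
If $h\le\frac1{3L}$, then
$$\int_0^Te^{-m(T-t)}\,\E\|\eta_t\|^2dt\le\frac{4dL^2h}{m}.$$
\end{lemma}

\section{Strong Convexity Result}

\subsection{Theorem statement and discussion}

\begin{theorem}\label{t:main}
If $h\le\frac1{3L}$, then for every $T\ge0$,
\begin{equation}\label{e:main}
\KL{\p_T}{\p^*}\le\frac{2dL}{3m}\,e^{-mT}+\frac{4dL^2h}{m}.
\end{equation}
In particular, if $0<\epsilon\le dL/m$ and $h,k$ are given by
\eqref{e:parameters}, then $\KL{\p_T}{\p^*}\le\epsilon$ for every $T\ge kh$.
\end{theorem}

The case $T=kh$ is the theorem of \cite{cb}, and allowing $T\ge kh$ lets us
round $k$ up to an integer. The condition $\epsilon\le dL/m$ says only that
$k\ge0$. For larger $\epsilon$ no step is needed, by \eqref{e:initial} below.

\subsection{Proof of Theorem \ref{t:main}}\label{s:proof}

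Let $y\sim\p^*$ be independent of $x_0$. We first check that
\begin{equation}\label{e:initial}
F(\p_0)\le\frac{d(L-m)}{2m},\qquad \E\|x_0-y\|^2\le\frac{2d}{m}.
\end{equation}
By \eqref{e:growth}, $\int e^{-U}\le(2\pi/m)^{d/2}$. Hence
$\log\frac{\p_0(x)}{\p^*(x)}\le U(x)-\frac m2\|x\|^2\le\frac{L-m}2\|x\|^2$, and
the first bound follows from $\E\|x_0\|^2=d/m$. By \eqref{e:monotone} and
integration by parts, $m\,\E\|y\|^2\le\E\lin{\nabla U(y),y}=d$. This gives the
second bound, because $x_0$ is centered and independent of $y$.

The first bound settles $T=0$, so let $T>0$ and $\theta=e^{-mT}$. Toss an
independent coin, and set $z_0=x_0$ with probability $\theta$ and $z_0=y$
otherwise. (The choice $z_0=y$ would do for long runs; the coin covers short
runs as well.) By convexity of $F$ and \eqref{e:initial},
$$F(\Law(z_0))\le\theta\,\frac{d(L-m)}{2m},\qquad
\frac{m\,\E\|x_0-z_0\|^2}{3(e^{mT}-1)}
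\le\frac{2d(1-\theta)}{3(1/\theta-1)}=\theta\,\frac{2d}3 .$$
These two terms add up to at most $\theta\frac{2dL}{3m}$. Now apply
Lemma~\ref{l:girsanov} to the control of Lemma~\ref{l:steer}. Since $z_T=x_T$,
$$F(\p_T)\le\frac{2dL}{3m}\,e^{-mT}+\int_0^Te^{-m(T-t)}\,\E\|\eta_t\|^2dt ,$$
and Lemma~\ref{l:error} gives \eqref{e:main}.

Finally, \eqref{e:parameters} with $\epsilon\le dL/m$ gives $h\le\frac1{16L}$
and $e^{-mkh}=\frac{m\epsilon}{dL}$. For $T\ge kh$, the right side of
\eqref{e:main} is therefore at most $\frac23\epsilon+\frac14\epsilon<\epsilon$.
\qed

\section{A Sharper Result for Small Stepsizes}\label{s:sharper}

Let $\kappa=L/m$. When $h$ is small, a factor $\kappa$ in the second term of
\eqref{e:main} can be replaced by a logarithm.

\begin{theorem}\label{t:sharper}
If $U$ is twice continuously differentiable and $h\le m/L^2$, then for every
$T\ge0$,
$$\KL{\p_T}{\p^*}\le\frac{2dL}{3m}\,e^{-mT}+2dLh\log(3\kappa).$$
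\end{theorem}

Taking $h=\min\big\{\frac m{L^2},\frac{\epsilon}{6dL\log(3\kappa)}\big\}$, we
reach KL-divergence $\epsilon$ in $\tilde O(\kappa d/\epsilon+\kappa^2)$ steps,
compared with $\tilde O(\kappa^2d/\epsilon)$ in \eqref{e:parameters}. For
$\epsilon\le d/\kappa$ the last iterate thus attains, up to logarithms, the rate
that \cite{dmm} obtain by averaging. The proof keeps the Hessian of $U$ in the
square that we complete. Pedrotti and Whalley \cite{pw} use a similar step in
their Wasserstein analysis.

\section{Supplementary Materials}\label{s:supp}

\begin{proof}[Proof of Lemma \ref{l:girsanov}]
Let $W_t=B_t+\frac1{\sqrt2}\int_0^tu_s\,ds$, so that \eqref{e:controlled} reads
$$z_t=z_0-\int_0^t\nabla U(z_s)\,ds+\sqrt2\,W_t .$$
As $\nabla U$ is Lipschitz, this equation has a unique solution for every
continuous path $W$, and $z_T=\Phi(z_0,W)$ for a fixed continuous map $\Phi$.
Stationarity of $\p^*$ means that $\Phi$ maps $\p^*\otimes\gamma$ to $\p^*$.
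Hence
$$F(\Law(z_T))\le\KL{\Law(z_0,W)}{\p^*\otimes\gamma}
\le F(\Law(z_0))+\frac14\,\E\int_0^T\|u_t\|^2dt .$$
The first inequality is data processing. The second is the chain rule, followed
by \eqref{e:girsanov} conditionally on $z_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:steer}]
For $t<T$, use the feedback
$$u_t=4\lambda_t(x_t-z_t),\qquad\text{where}\quad
\lambda_t=\frac{m}{3(e^{m(T-t)}-1)}\quad\text{solves}\quad
\lambda_t'=m\lambda_t+3\lambda_t^2 .$$
The resulting drift in \eqref{e:controlled} is Lipschitz in $z$, uniformly on
compact subintervals of $[0,T)$, so there is a unique adapted solution on
$[0,T)$. The Brownian motion cancels in the gap $v_t=x_t-z_t$, which is
continuous and piecewise $C^1$, with
$$v_t'=-\big(\nabla U(x_t)-\nabla U(z_t)\big)-4\lambda_tv_t+\eta_t .$$
By \eqref{e:monotone}, the equation for $\lambda_t$, and completing the square,
\begin{align}
\frac d{dt}\big(\lambda_t\|v_t\|^2\big)+\frac14\|u_t\|^2
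&\le\big(\lambda_t'-2m\lambda_t-8\lambda_t^2+4\lambda_t^2\big)\|v_t\|^2
   +2\lambda_t\lin{v_t,\eta_t}\notag\\
&=\lambda_t\big(2\lin{v_t,\eta_t}-(m+\lambda_t)\|v_t\|^2\big)\notag\\
&\le\frac{\lambda_t}{m+\lambda_t}\,\|\eta_t\|^2 .\label{e:key}
\end{align}
The last coefficient equals $1/(3e^{m(T-t)}-2)$, which is at most
$e^{-m(T-t)}$. Integrating, we find that for every $s<T$ the sum
$\lambda_s\|v_s\|^2+\frac14\int_0^s\|u_t\|^2dt$ is at most the right side of
\eqref{e:energy}, which is finite. Let $s\uparrow T$. This proves
\eqref{e:energy}, and it forces $v_s\to0$ because $\lambda_s\to\infty$. So $z$
extends to a solution of \eqref{e:controlled} on $[0,T]$ with $z_T=x_T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:error}]
This is the usual descent argument for gradient methods. Put
$$f_t=\E\,U(x_t),\qquad G_t=\E\|\nabla U(x_{\tau(t)})\|^2,\qquad
A_t=\E\|\eta_t\|^2 .$$
These are bounded on $[0,T]$, since $\nabla U$ grows at most linearly. By the
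Lipschitz condition and \eqref{e:discrete},
\begin{equation}\label{e:increment}
A_t\le L^2\,\E\|x_t-x_{\tau(t)}\|^2\le L^2(h^2G_t+2dh).
\end{equation}
If $t<t+\delta$ lie in the same step, then \eqref{e:taylor} gives
$$0\le f_{t+\delta}-f_t+\delta\,\E\lin{\nabla U(x_t),\nabla U(x_{\tau(t)})}
\le\tfrac L2(\delta^2G_t+2d\delta).$$
Thus $f$ is Lipschitz on $[0,T]$. Using
$2\lin{a,b}=\|a\|^2+\|b\|^2-\|a-b\|^2$ and \eqref{e:growth}, we get, for almost
every $t$,
$$2f_t'\le2dL-2\,\E\lin{\nabla U(x_t),\nabla U(x_{\tau(t)})}
\le2dL-2mf_t-G_t+A_t .$$
Let $\bar A$ and $\bar G$ be the integrals of $A_t$ and $G_t$ against
$e^{-m(T-t)}dt$ on $[0,T]$, a measure of mass at most $1/m$. The corresponding
integral of $f_t'+mf_t$ is $f_T-e^{-mT}f_0\ge-f_0\ge-\frac{dL}{2m}$. Hence
$\bar G\le\bar A+3dL/m$. Integrating \eqref{e:increment} and using
$Lh\le\frac13$,
$$\bar A\le L^2h^2\Big(\bar A+\frac{3dL}m\Big)+\frac{2dL^2h}m
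\le\frac{\bar A}9+\frac{3dL^2h}m .$$
So $\bar A\le\frac{27}8\,dL^2h/m\le4dL^2h/m$.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\subsection{Proof of Theorem \ref{t:sharper}}

The case $T=0$ is covered by \eqref{e:initial}. For $T>0$, keep the control of
Lemma~\ref{l:steer}, and let $r_t=x_t-x_{\tau(t)}$. Let $H_t$ be the average of
$\nabla^2U$ over the segment from $z_t$ to $x_{\tau(t)}$. Then
$mI\preceq H_t\preceq LI$ and $v_t'=-H_t(v_t-r_t)-4\lambda_tv_t$. In place of
\eqref{e:key} we obtain
\begin{align*}
\frac d{dt}\big(\lambda_t\|v_t\|^2\big)+\frac14\|u_t\|^2
&=\lambda_t\big(2\lin{v_t,H_tr_t}-2\lin{v_t,H_tv_t}+(m-\lambda_t)\|v_t\|^2\big)\\
&\le\lambda_t\big(2\lin{v_t,H_tr_t}-\lin{v_t,(H_t+\lambda_tI)v_t}\big)\\
&\le\lambda_t\lin{H_tr_t,(H_t+\lambda_tI)^{-1}H_tr_t}
\le\frac{L^2\lambda_t}{L+\lambda_t}\,\|r_t\|^2 ,
\end{align*}
where the last step holds because $a\mapsto a^2/(a+\lambda_t)$ is increasing for
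$a>0$. Integrating, and arguing as in Section~\ref{s:proof} with the same $z_0$,
$$F(\p_T)\le\frac{2dL}{3m}\,e^{-mT}
+\int_0^T\frac{L^2\lambda_t}{L+\lambda_t}\,\E\|r_t\|^2dt .$$

Since $h\le1/L$, we have $\|x-h\nabla U(x)\|\le(1-mh)\|x\|$, and so
$\E\|x_{(i+1)h}\|^2\le(1-mh)\,\E\|x_{ih}\|^2+2dh$. By induction,
$\E\|x_{ih}\|^2\le2d/m$ for all $i$. As $h\le m/L^2$, it follows that
$$\E\|r_t\|^2\le h^2L^2\cdot\frac{2d}m+2dh\le4dh .$$
Finally, the substitution $d\lambda=\lambda(m+3\lambda)\,dt$ gives
$$\int_0^T\frac{L^2\lambda_t}{L+\lambda_t}\,dt
\le\int_0^\infty\frac{L^2\,d\lambda}{(L+\lambda)(m+3\lambda)}
=\frac{L^2\log(3\kappa)}{3L-m}\le\frac L2\log(3\kappa).$$
The last three displays prove the theorem. \qed

\end{document}
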